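# The Price of Nested Sets in Conformal Loss-Controlling Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal loss-controlling prediction (CLCP) selects a member of a nested family of prediction sets so that the test loss is at most $\alpha$ with probability $1-\delta$. The family has one parameter and the guarantee has two. We ask how much set size it costs to serve many such guarantees from one family. For submodular losses, including the false negative proportion, we turn a predictive distribution into a nested family in polynomial time. If the distribution is correct, then for all $\delta$ at once the expected size is within a factor $\alpha/(\alpha-\gamma)$ of the smallest predictor that controls the loss at any stricter level $\gamma$. The same factor holds after calibration, at every sample size, against CLCP with any other family. For $w$ separated pairs of loss levels, the best factor attainable in polynomial time is exactly $\sum_i\alpha_i/(\alpha_i-\gamma_i)$. With unlimited computation and no slack in the loss, the best factor is exactly $ew$.

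## I. Introduction

A weather warning should usually cover most of the affected area, and it should be small enough to act on. Wang et al. [1] address the first requirement. Given nested sets $C_\lambda$ and exchangeable data, CLCP finds $\lambda^*$ with

$$P\big(L(Y_{n+1},C_{\lambda^*}(X_{n+1}))\le\alpha\big)\ge 1-\delta .$$

Their experiments take a family from conformal risk control [3] and reuse it for all $\alpha$ and $\delta$. They leave the construction of efficient families open.

For older guarantees, nesting costs nothing. The smallest sets with a given coverage are level sets of a density [4], and the smallest sets with a given expected additive loss are level sets of a risk density [2]. A quantile of the loss depends on which pixels occur together, and its optimal sets need not be nested. We therefore ask: **how close can one nested family come to the optimal sets for all confidence levels and several loss levels?**

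The closest work is that of Gollapudi et al. [7], who construct nested sets that contain the *entire* outcome by parametric minimum cuts. They multiply the failure probability by $1+\kappa$ and the size by $1+1/\kappa$. Their sets can be calibrated for other losses, but the size guarantee concerns containment only. Bach [5] studies coverage with submodular sizes. Cauchois et al. [6] study sets that must meet a weak label, and obtain a logarithmic factor.

For one set and one known outcome, the trade-off $\alpha/(\alpha-\gamma)$ is a known bicriteria bound [8], [9]. The standard way to make separate solutions nested is randomized doubling, which loses a further factor $e$ [10]. We obtain this trade-off for random outcomes and nested sets, with no factor $e$ and no increase in $\delta$.

The paper contributes three results.

- A nested family attains the factor $\alpha/(\alpha-\gamma)$ for every submodular loss and size, simultaneously over $\delta$ and $\gamma$. No polynomial-time method does better, even without nesting.
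- For $w$ separated pairs of levels, the factors add, and their sum is optimal. The lower bound is unconditional for losses given by an oracle. It holds for the false negative proportion under the Unique Games Conjecture.
- For $w$ levels without slack, the price of nesting is $ew$, regardless of computation.

Section II fixes the setting. Section III gives the construction and upper bounds, Section IV the matching lower bounds, and Section V the conclusion.

## II. Loss-Controlling Prediction and Existing Nested Families

Prediction sets are subsets of a set $V$ of $N$ pixels or labels. The loss $L(y,S)\in[0,1]$ is nonincreasing in $S$, with $L(y,V)=0$. The size $\sigma(S)$ is nondecreasing and submodular, with $\sigma(\emptyset)=0$. Cardinality and weighted area are examples. Here $f$ is submodular if $f(S\cup T)+f(S\cap T)\le f(S)+f(T)$.

A loss is *submodular* if every $L(y,\cdot)$ is. This includes all additive losses $\sum_{v\notin S}a_{y,v}$, and hence the three losses of [1]: the class-varying loss, the false negative proportion $|y\setminus S|/|y|$, and the miscoverage rate of a band after binning. It also includes the largest severity among the missed pixels.

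### A. Conformal Loss-Controlling Prediction

Let $P$ be the law of $(X,Y)$. A predictor may use an independent seed $U$, drawn afresh for each observation. A nested family $C_\theta(x,U)$ increases along a totally ordered parameter $\theta$. A predictor $C$ is *$(\alpha,\delta)$-loss-controlling* if $P(L(Y,C)>\alpha)\le\delta$. Our benchmark is

$$\mathrm{OPT}(\gamma,\delta)=\inf\{E\,\sigma(C): C\text{ is }(\gamma,\delta)\text{-loss-controlling}\}.$$

The infimum is over all randomized predictors. For $\delta<0$ we set it equal to $\sigma(V)$.

Let $\alpha\in(0,1)$ and $k=\lceil(1-\delta)(n+1)\rceil\le n$. CLCP selects the first parameter at which at least $k$ of the $n$ calibration losses are at most $\alpha$.

### B. Two Existing Families

Take the false negative proportion, cardinality as size, and any $\alpha,\delta\in(0,1)$. Both existing constructions can be arbitrarily inefficient, even when $P$ is known.

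*Thresholding pixel probabilities* [1], [3]. Fix $p>1/(1-\alpha)$. Let $Y$ equal a $p$-set $A$ with probability $1-\delta-\xi$ and another $p$-set $A'$ with probability $\xi$. Otherwise, $Y$ consists of one of $M$ decoy pixels and one of $M'$ groups of $p-1$ pixels, both chosen uniformly. All these pieces are disjoint, and $\delta/M'<\xi<\delta/M$.

A threshold that excludes $A'$ also excludes the groups, so it fails with probability at least $\delta+\xi$. A threshold that includes $A'$ includes all $M$ decoys. Yet $\mathrm{OPT}(0,\delta)\le2p$.

*Minimum cuts for containment* [7]. Let $Y$ be a fixed core of $p-1$ pixels together with one of $M$ stray pixels, chosen uniformly, where $1/p<\alpha$. The only minimizers of $|S|-\lambda P(Y\subseteq S)$ are $\emptyset$ and $V$. The core alone already has loss $1/p$.

## III. Nested Sets by Dual Ascent and Their Theoretical Analysis

Fix $\alpha$, an input $x$, and a predictive distribution $Q_x$, such as the empirical law of a forecast ensemble. Define

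$$g(y,S)=1-\min\{L(y,S),\alpha\}/\alpha .$$

Truncation preserves monotone submodularity. So for a submodular loss, $g(y,\cdot)$ is nondecreasing and supermodular, and $g(y,V)=1$.

The construction can be read as an auction. Every outcome whose loss exceeds $\alpha$ raises its bid at unit rate, and offers each set $S$ the fraction $g(y,S)$ of that bid. A set is added when the expected offer reaches its size. An outcome stops bidding once its loss is at most $\alpha$, and its final bid $\tau$ is its nonconformity score. Uniform raising of dual variables is borrowed from primal-dual algorithms [11], and merging tight sets from submodular optimization [12].

> **Algorithm 1.** Set $D_0=\emptyset$ and $t_0=0$. For $j=1,2,\dots$:
>
> 1. Let $A_j=\{y:L(y,D_{j-1})>\alpha\}$. For $y\notin A_j$, let $\tau(y)=t_l$, where $l$ is the first index with $L(y,D_l)\le\alpha$. Stop if $Q_x(A_j)=0$.
> 2. Put
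> $$b_j(S)=\sigma(S)-E_{Q_x}[\tau(Y)g(Y,S);\,Y\notin A_j],\qquad G_j(S)=E_{Q_x}[g(Y,S);\,Y\in A_j].$$
> 3. Let $S_j$ minimize $b_j/G_j$ over sets with $G_j>0$. Let $t_j$ be the minimum, and put $D_j=D_{j-1}\cup S_j$.
>
> After $r$ completed rounds, set $D_{r+1}=V$ and $t_{r+1}=\infty$. Return $C_\lambda(x)=D_{\max\{j:\,t_j\le\lambda\}}$ and $\tau(x,y)=\min\{\lambda:L(y,C_\lambda(x))\le\alpha\}$.

**Lemma 1.** *For a submodular loss, $r\le N$, $t_0\le\dots\le t_r$, and*

$$E_{Q_x}[\tau\,g(Y,S)]\le\sigma(S)\qquad(S\subseteq V),\tag{1}$$

$$\sigma(D_j)\le E_{Q_x}[\tau;\,L(Y,D_j)\le\alpha]\qquad(j\le r).\tag{2}$$

*Proof.* Put $h_0=\sigma$ and $h_j=b_j-t_jG_j$. We show by induction that $h_j$ is submodular and nonnegative, with $h_j(D_j)=0$.

The outcomes that have just stopped bidding have $\tau=t_{j-1}$, so $h_{j-1}=b_j-t_{j-1}G_j$. This function is nonnegative, which gives $t_j\ge t_{j-1}\ge0$ and $b_j\ge0$. Hence $h_j$ is submodular, and the choice of $t_j$ gives $h_j\ge0$ and $h_j(S_j)=0$.

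Since $g(y,D_{j-1})=0$ on $A_j$, we have $G_j(D_{j-1})=0$. Thus $h_j(D_{j-1})=h_{j-1}(D_{j-1})=0$, and

$$0\le h_j(D_j)\le h_j(D_{j-1})+h_j(S_j)-h_j(D_{j-1}\cap S_j)\le0 .$$

This completes the induction. Also, $G_j(S_j)>0=G_j(D_{j-1})$ forces $D_j\supsetneq D_{j-1}$, so $r\le N$.

Finally,
$$h_j(S)=\sigma(S)-E_{Q_x}[\min\{\tau,t_j\}\,g(Y,S)].$$
Since $\tau\le t_r$ almost surely, $h_r\ge0$ gives (1). Since $g\le\mathbb I\{L\le\alpha\}$, the equality $h_j(D_j)=0$ gives (2). ∎

Algorithm 1 takes polynomial time when $Q_x$ is a finite list and the data are rational. Step 3 is solved by the discrete Newton method, as follows. Start from $S=V$, put $t=b_j(S)/G_j(S)$, and minimize $b_j-tG_j$ over subsets of $S$. If the minimum is negative, replace $S$ by the minimizer and repeat.

Restricting to subsets loses nothing. If $T$ minimizes $b_j-tG_j$ and $t'\le t$, then submodularity and the monotonicity of $G_j$ give $(b_j-t'G_j)(W\cap T)\le(b_j-t'G_j)(W)$ for all $W$. So at most $N^2$ submodular minimizations are needed in total, each taking polynomial time [13]. The $t_j$ have polynomial bit length because they solve the triangular linear system $h_j(S_j)=0$.

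We break ties with a uniform seed $U$. Order the parameters $\theta=(\lambda,u)\in[0,\infty]\times[0,1]$ lexicographically, and set

$$C_\theta(x,U)=\begin{cases}C_\lambda(x),&U\le u,\\ \bigcup_{\mu<\lambda}C_\mu(x),&U>u,\end{cases}\qquad Z=(\tau(X,Y),U).$$

The law of $Z$ has no atoms. By construction,

$$Z\preceq\theta\ \Longrightarrow\ L(Y,C_\theta)\le\alpha,\quad\text{with equivalence if }\lambda>0.\tag{3}$$

If $\lambda=0$, then $\sigma(C_\theta)=0$ by (2).

**Definition 1.** A nested family is *$\Gamma$-efficient* for the pairs $(\gamma_i,\alpha_i)$, $i\le w$, if for every $i$ and every $\delta\in(0,1)$ it has an $(\alpha_i,\delta)$-loss-controlling member of expected size at most $\Gamma\cdot\mathrm{OPT}(\gamma_i,\delta)$.

Write $Q$ for the joint law with the true marginal of $X$ and conditional law $Q_X$.

**Theorem 1.** *Let $L$ be submodular and $0\le\gamma<\alpha$. If $Q(Z\preceq\theta)<1$ and a predictor $S$ satisfies $Q(L(Y,S)\le\gamma)\ge Q(Z\preceq\theta)$, then*

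$$E\,\sigma(C_\theta)\le\frac{\alpha}{\alpha-\gamma}\,E\,\sigma(S).$$

*In particular, if $Q=P$, the family is $\frac{\alpha}{\alpha-\gamma}$-efficient for $(\gamma,\alpha)$, for every $\gamma<\alpha$.*

*Proof.* By (1) with $S=V$, the score $\tau$ is $Q$-integrable. Hence $Q(Z\preceq\theta)<1$ implies $\lambda<\infty$.

Put $I=\mathbb I\{Z\preceq\theta\}$ and $I'=\mathbb I\{L(Y,S)\le\gamma\}$. We have $I=1$ when $\tau<\lambda$ and $I=0$ when $\tau>\lambda$. So $(\tau-\lambda)(I'-I)\ge0$, and

$$E_Q[\tau I']-E_Q[\tau I]\ge\lambda\,E_Q[I'-I]\ge0 .$$

Also $I'\le\frac{\alpha}{\alpha-\gamma}g(Y,S)$. Apply (2), (3) and (1) conditionally on $X$ and the seeds:

$$E\,\sigma(C_\theta)\le E_Q[\tau I]\le E_Q[\tau I']\le\frac{\alpha}{\alpha-\gamma}E_Q[\tau g(Y,S)]\le\frac{\alpha}{\alpha-\gamma}E\,\sigma(S).$$

For the last claim, choose $\theta$ with $Q(Z\preceq\theta)=1-\delta$ and use (3). ∎

We now calibrate. Fix $Q$ in advance, and let $\theta^*$ be the $k$th smallest of $Z_1,\dots,Z_n$. By (3) this is the CLCP rule, apart from the choice among sets of size zero. Measure the error of the model by

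$$\eta=E\max_{S\subseteq V,\ \ell\in\{\gamma,\alpha\}}\big|Q_X(L(Y,S)\le\ell)-P(L(Y,S)\le\ell\mid X)\big| .$$

**Theorem 2.** *Let $L$ be submodular and $0\le\gamma<\alpha$.*

*(a) For exchangeable data and any $Q$, $P(L(Y_{n+1},C_{\theta^*})\le\alpha)\ge1-\delta$.*

*(b) For i.i.d. data and $\Delta\sim\mathrm{Beta}(n+1-k,k)$,*

$$E\,\sigma(C_{\theta^*})\le\frac{\alpha}{\alpha-\gamma}\,E\,\mathrm{OPT}(\gamma,\Delta-2\eta).$$

*(c) Suppose the data are i.i.d. and $Q=P$. Let $C'$ be the output of CLCP at levels $(\gamma,\delta)$, with $n$ calibration points and any fixed finite nested family ending at $V$. Then*

$$E\,\sigma(C_{\theta^*})\le\frac{\alpha}{\alpha-\gamma}\,E\,\sigma(C').$$

*Proof.* (a) Exchangeability gives $P(Z_{n+1}\preceq\theta^*)\ge k/(n+1)$. Apply (3).

(b) Let $F(\theta)=P(Z\preceq\theta)$. The variables $F(Z_i)$ are independent and uniform, so $\Delta=1-F(\theta^*)$ has the stated law. Condition on the calibration data.

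The bound is trivial if $\Delta<2\eta$ or if the first coordinate of $\theta^*$ is zero. Otherwise $\Delta>2\eta$ almost surely, and (3) gives $Q(Z\preceq\theta^*)\le1-\Delta+\eta<1$. Every $(\gamma,\Delta-2\eta)$-loss-controlling predictor $S$ has $Q(L(Y,S)\le\gamma)\ge1-\Delta+\eta$. Theorem 1 therefore applies.

(c) Let $T_i$ be the first parameter at which the competing family has loss at most $\gamma$ on observation $i$. Let $F'$ be the distribution function of $T_i$. Given the calibration data, $C'$ fails with probability $\Delta'=1-F'(T_{(k)})$.

Each $F'(T_i)$ stochastically dominates a uniform variable, so $\Delta'$ is stochastically smaller than $\Delta$. Hence
$$E\,\sigma(C')\ge E\,\mathrm{OPT}(\gamma,\Delta')\ge E\,\mathrm{OPT}(\gamma,\Delta).$$
Now use (b) with $\eta=0$. ∎

Sampling access to the conditional law is enough. Let $Q_x$ be the empirical law of $m$ independent draws from it, and regard the draws as part of $X$. This leaves OPT unchanged, and Hoeffding's maximal inequality gives $\eta\le\sqrt{(N+2)\log2/(2m)}$.

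Algorithm 1 depends on $\alpha$. The next theorem serves several loss levels with one family. Its second part uses the doubling strategy of [10].

**Theorem 3.** *(a) Let $L$ be submodular and $\gamma_i<\alpha_i$. There is a $\Gamma$-efficient family with*

$$\Gamma=\sum_{i=1}^w c_i,\qquad c_i=\frac{\alpha_i}{\alpha_i-\gamma_i}.$$

*It is computable in polynomial time when $P$ is given as a finite list.*

*(b) Let $L$ be any nonincreasing loss and $\gamma_i=\alpha_i$. A $\Gamma$-efficient family exists for every $\Gamma>ew$.*

*Proof.* (a) Let $C^i_\theta$ be the family of Theorem 1 for level $\alpha_i$ and $Q=P$. For $s\ge0$, put

$$C_s=\bigcup_{i\le w}\ \bigcup\{C^i_\theta:\ E\,\sigma(C^i_\theta)\le c_is\}.$$

By monotone convergence, the $i$th inner union has expected size at most $c_is$. Subadditivity gives $E\,\sigma(C_s)\le\Gamma s$. At $s=\mathrm{OPT}(\gamma_i,\delta)$, Theorem 1 shows that $C_s$ contains an $(\alpha_i,\delta)$-loss-controlling predictor. When $P$ is a finite list, the inner unions are found by linear interpolation between polynomially many breakpoints.

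(b) Fix an integer $M$ and put $q=e^{1/M}$. For $l\in\mathbb Z$, let $S^i_l$ maximize $P(L(Y,S)\le\alpha_i)$ subject to $E\,\sigma(S)\le q^l$. A maximizer exists because the kernels from inputs to the finite set $2^V$ are weak-* compact.

Draw a residue $R$ modulo $M$ uniformly, as part of the seed, and put

$$C_j=\bigcup_{i\le w}\ \bigcup\{S^i_l:\ l\equiv R,\ l<j+M\}.$$

This set contains $S^i_l$ for some $l\ge j$, so it succeeds at level $\alpha_i$ at least as often as $S^i_j$. Moreover,

$$E\,\sigma(C_j)\le\frac wM\sum_{l<j+M}q^l=\frac{ew\,q^j}{M(q-1)}\le ew\,q^j .$$

Choosing $q^{j-1}\le\mathrm{OPT}(\alpha_i,\delta)<q^j$ gives the factor $ewq$, which tends to $ew$ as $M\to\infty$. To cover the case $\mathrm{OPT}=0$, add the largest set of size zero to every member, and take it as the first member. ∎

Containment is a special case of the construction. For $L=\mathbb I\{y\not\subseteq S\}$, the function $g$ is the indicator of containment. Each round then adds an extension with the largest gain in probability per unit size. This is the minimum-cut chain of [7], and Theorem 1 with $\gamma=0$ gives the factor one.

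## IV. Lower Bounds

The hard instances have no features and are assembled from $w$ *blocks*. Block $i$ has its own ground set $V_i$, point weights, and outcome law $P_i$. Its losses depend only on $S\cap V_i$. For $i<w$, it has a possibly empty set $K_i\subseteq V_i$ of weight zero, whose loss is at most $\gamma_{i+1}$ on every outcome of the block. Size is total weight. The outcome comes from block $i$ with probability $\pi_i\propto\xi^i$, where $0<\xi<1/2$.

**Lemma 2.** *Let $\gamma_1\le\dots\le\gamma_w$ and $d+2\xi<1$. Suppose each block has a set $S_i\subseteq V_i$ with $\sigma(S_i)\le s$ and $P_i(L(Y,S_i)>\gamma_i)\le d$. Then every $\Gamma$-efficient family has a member $C$ with*

$$E\,\sigma(C)\le\Gamma s,\qquad P_i(L(Y,C)>\alpha_i)\le d+2\xi\quad\text{for all }i.$$

*Proof.* The set $S_i\cup K_1\cup\dots\cup K_{i-1}$ has size at most $s$. It fails at level $\gamma_i$ with probability at most
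$$\pi_id+\sum_{j>i}\pi_j\le\delta_i:=\pi_i(d+2\xi).$$
So some member of expected size at most $\Gamma s$ is $(\alpha_i,\delta_i)$-loss-controlling. Its failure probability within block $i$ is at most $\delta_i/\pi_i$. Take the largest of these $w$ members. ∎

In Sections IV-A to IV-C, the levels are fixed and *separated*:

$$0<\gamma_1<\alpha_1<\gamma_2<\dots<\gamma_w<\alpha_w<\gamma_{w+1}:=1 .$$

An algorithm *computes* a family if, given the seed, it lists the at most $N+1$ distinct sets in that family.

### A. Classification With a Class-Varying Loss

Let block $i$ be a single label of weight one, whose omission costs a loss in $(\alpha_i,\gamma_{i+1}]$. Lemma 2 with $s=1$ and $d=0$ gives $\Gamma\ge w(1-2\xi)$. Thus no factor below $w$ can be guaranteed, whatever the computation.

It follows that for $\alpha_0\le1/2$, serving *all* $\alpha\in[\alpha_0,1)$ against $\mathrm{OPT}(\alpha/2,\delta)$ has worst-case price $\Theta(\log(1/\alpha_0))$. For the lower bound, use $\alpha_i=3^{i-1}\alpha_0$ and $\gamma_i=\alpha_i/2$. For the upper bound, use Theorem 3(a) with $\alpha_i=(3/4)^i$ and $\gamma_i=2\alpha_i/3$, and round $\alpha$ down to the nearest $\alpha_i$.

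### B. General Submodular Losses

The proof of the next theorem uses the hidden-set technique of [9].

**Theorem 4.** *Let $\Gamma<\sum_ic_i$. A randomized algorithm that computes a $\Gamma$-efficient family for every submodular loss needs $e^{\Omega(N)}$ evaluations of the loss in the worst case, even when size is cardinality.*

*Proof.* Choose $\beta_i\in(\alpha_i,\gamma_{i+1}]$ and $\rho_i\in(1-\gamma_i/\beta_i,\,1)$ with $\sum_i1/\rho_i>\Gamma$. This is possible because $1-\gamma_i/\beta_i\to1/c_i$ as $\beta_i\downarrow\alpha_i$. Fix a small $\varepsilon>0$, let $M$ be large, and put $|V_i|=\lceil M/\rho_i\rceil$ and $b=\lceil\varepsilon M\rceil$.

Each block has one outcome. Let $H_i$ contain each point of $V_i$ independently with probability $\rho_i$. With $A=V_i\setminus S$, define two losses on block $i$:

$$L^0(S)=\beta_i\min\{1,|A|/b\},\qquad L^H(S)=\min\{L^0(S),\ \gamma_i+\beta_i|A\cap H_i|/b\}.$$

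The loss $L^H$ is submodular, since it is the truncation at $\beta_i$ of

$$\beta_i|A\cap H_i|/b+\min\{\gamma_i,\ \beta_i|A\setminus H_i|/b\}.$$

Also $L^H(H_i)\le\gamma_i$, and we may take $K_i=\emptyset$.

Fix $S$, and choose $A'\subseteq V_i$ with $|A'|=b$ that either contains $A$ or is contained in it. In both cases, $L^H(S)\ne L^0(S)$ implies $|A'\cap H_i|<(1-\gamma_i/\beta_i)b$. By Hoeffding's inequality, this has probability $e^{-\Omega(M)}$.

Suppose the algorithm makes at most $e^{\kappa M}$ queries, for a small enough $\kappa>0$. Run it on $L^0$, so that its queries and output do not depend on $H$. By a union bound, $L^H$ and $L^0$ agree on all queried and output sets with probability $1-o(1)$. So we can fix $H$ such that every $|H_i|\le(1+\varepsilon)M$ and agreement has probability at least $1-\varepsilon$ over the seed.

On that event the run on $L^H$ is identical. An output set with loss at most $\alpha_i$ in block $i$ then omits fewer than $b$ points of $V_i$. Lemma 2 with $d=0$ and $\xi=\varepsilon$ yields

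$$\Gamma(1+\varepsilon)M\ge(1-3\varepsilon)\sum_i(|V_i|-b).$$

For small $\varepsilon$ and large $M$, this contradicts $\sum_i1/\rho_i>\Gamma$. ∎

### C. The False Negative Proportion

We use the following theorem of Bansal and Khot [14]. Assume the Unique Games Conjecture, and fix $p\ge2$ and $\varepsilon>0$. For a $p$-uniform hypergraph with vertex weights summing to one, it is NP-hard to distinguish these cases:

- **Yes:** there are $p$ disjoint vertex sets, each of weight at least $(1-\varepsilon)/p$, and each meeting every edge at most once.
- **No:** every vertex cover has weight at least $1-\varepsilon$.

**Theorem 5.** *Assume the Unique Games Conjecture and $\mathrm{NP}\ne\mathrm{RP}$. For $\Gamma<\sum_ic_i$, no randomized polynomial-time algorithm always computes a $\Gamma$-efficient family for the false negative proportion with weighted area as size.*

*Proof.* Let $r_i$ be the largest integer with $p/(p+r_i)>\alpha_i$, and put $j_i=\lceil p-\gamma_i(p+r_i)\rceil$. As $p\to\infty$, we have $p/(p+r_i)\to\alpha_i$ and $p/j_i\to c_i$. Fix $p$ so that $p/(p+r_i)\le\gamma_{i+1}$ for all $i$ and $W:=\sum_ip/j_i>\Gamma$. Then fix a small $\varepsilon$.

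Given a hypergraph with edge set $\mathcal E$, let block $i$ be a copy of it with weights multiplied by $p/j_i$, together with a set $K_i$ of $r_i$ points of weight zero. The outcome is the union of $K_i$ and a uniform edge. Put $\xi=\varepsilon/(2w|\mathcal E|)$.

In the Yes case, delete $p-j_i$ of the disjoint vertex sets from block $i$. The remaining set has weight at most $1+p\varepsilon$, and its loss is always at most $(p-j_i)/(p+r_i)\le\gamma_i$. Lemma 2 gives a member $C$ with $E\,\sigma(C)\le\Gamma(1+p\varepsilon)$ and failure probability at most $2\xi$ in every block.

A set that misses an entire edge of block $i$ has loss above $\alpha_i$ on that outcome. So with probability at least $1-2\xi w|\mathcal E|=1-\varepsilon$, the set $C$ is a vertex cover in every block. For small $\varepsilon$, Markov's inequality shows that with probability bounded away from zero it also has $\sigma(C)<(1-\varepsilon)W$.

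On that event, some block supplies a vertex cover of original weight below $1-\varepsilon$, and scanning the listed sets finds it. No such cover exists in the No case. Hence $\mathrm{NP}=\mathrm{RP}$. ∎

For $w=1$, both proofs use only one member of the family. The factor $\alpha/(\alpha-\gamma)$ is therefore optimal even for algorithms that are given $\delta$ and return a single predictor.

### D. No Slack in the Loss

In *online bidding* on $\{1,\dots,M\}$, a player submits bids until one reaches an unknown threshold $r$, and pays the sum of the bids. Chrobak et al. [10, Theorem 4] prove that for every $c<e$ there is an $M$ for which no randomized strategy pays at most $cr$ in expectation for all $r$.

**Theorem 6.** *Let $0<\alpha_1<\dots<\alpha_w<1$, $\gamma_i=\alpha_i$, and $\Gamma<ew$. There is an instance with an additive loss and weighted area as size for which no family is $\Gamma$-efficient.*

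*Proof.* Choose $c\in(\Gamma/w,e)$ and a corresponding $M\ge2$. Each $V_i$ is a copy of $\{1,\dots,M\}$ in which point $v$ has weight $v$. Its outcomes are $y_r=\{r,\dots,M\}$, with probabilities $p_r\propto\zeta^r$ for a small $\zeta$.

The loss is $\beta_i|y\setminus S|/|y|$, where
$$\alpha_i<\beta_i\le\min\{\alpha_{i+1},\ \alpha_iM/(M-1)\},\qquad \alpha_{w+1}=1.$$
It is at most $\alpha_i$ exactly when $S$ meets $y$. Take $K_i=\emptyset$ and $\xi=\zeta p_M/2$.

Suppose a family is $\Gamma$-efficient, and fix $r$. Apply Lemma 2 with $S_i=\{r\}$, $s=r$, and $d=\sum_{l>r}p_l\le2\zeta p_r$. It gives a member $C$ with $E\,\sigma(C)\le\Gamma r$. In each block, $C$ misses $y_r$ with probability at most $(d+2\xi)/p_r\le3\zeta$.

Now define a bidding strategy. Draw the seed and a uniform block $i$. Bid the points of $V_i$ in the order in which they enter the family, followed by any remaining points, and skip bids lower than an earlier one. This strategy does not depend on $r$.

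Against threshold $r$, it pays at most $\sigma(C\cap V_i)$ if $C$ meets $y_r$ in block $i$, and at most $M^2$ otherwise. Its expected payment is at most $\Gamma r/w+3\zeta M^2$. For small $\zeta$ this is at most $cr$ for all $r$, a contradiction. ∎

## V. Conclusion

The two parameters of CLCP affect the choice of a nested family differently. In polynomial time, one family serves every confidence level with the same worst-case factor as a predictor designed for a single level. Separate loss levels have costs that add. The exact prices are $\sum_i\alpha_i/(\alpha_i-\gamma_i)$ in polynomial time, and $ew$ with unlimited computation and no slack.

Validity of our construction needs only exchangeability. Its size guarantee is marginal, uses randomized tie-breaking, and depends on the accuracy of a joint model of the outcome. We have not tested it on forecast data. The exact price with both slack and unlimited computation remains open; for separated levels it lies between $w$ and $\min\{ew,\sum_ic_i\}$.
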